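# Least-Order Exact Reduction of Linear Switched Systems with Switching Restricted to an Indexed Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baştuğ, Petreczky, Wisniewski and Leth reduce a discrete-time linear switched system without changing its output at the end of any switching sequence from a given regular language. We extend their result to all indexed languages and, more generally, to languages generated by macro grammars with integer registers and disequality guards. For systems with real algebraic entries, we compute an equivalent system of the least possible order. The algorithm takes Ackermannian time, and the problem is Ackermann-hard already for one fixed system of order two. It becomes undecidable if the grammar passes its word arguments by value, or if it may pass functions.

## I. INTRODUCTION

Consider a discrete-time linear switched system (DTLSS)

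$$
\Sigma:\quad x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\quad x(0)=x_0,\quad y(t)=C_{\sigma(t)}x(t), \tag{1}
$$

with state $x(t)\in\mathbb R^n$, input $u(t)\in\mathbb R^m$, output $y(t)\in\mathbb R^p$ and mode $\sigma(t)\in Q=\{1,\dots,D\}$. Let $L$ be a set of admissible switching sequences. Two systems are called $L$-equivalent if, for every input, their outputs agree at the last instant of every sequence in $L$.

The main result of Baştuğ, Petreczky, Wisniewski and Leth [1, Corollary 2] is an algorithm for regular $L$. It computes a reachability space $\mathscr R_L$ and an unobservability space $\mathscr O_L$, and returns an $L$-equivalent system of order $\min\{\dim\mathscr R_L,\operatorname{codim}\mathscr O_L\}$. This order need not be the least possible.

**Contribution of the paper.** We weaken the hypothesis on $L$ and make the order optimal. The language may be generated by any *guarded macro grammar* (Definition 4). This covers all indexed languages, hence all context-free ones, as well as the firing sequences of Petri nets with reset and transfer arcs. We prove the following.

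1. From the grammar and $n$ alone, one can compute a finite set $L_0\subseteq L$ with the following property. For all real systems of order at most $n$, the set $L_0$ gives the same equivalence and the same two subspaces as $L$. The algorithm of [1] therefore applies to $L$.
2. If $\Sigma$ has real algebraic entries, one can compute an $L$-equivalent system whose order is least among all real DTLSSs.
3. Both computations take Ackermannian time. Deciding whether any reduction is possible is Ackermann-hard for indexed languages, and undecidable for two neighbouring classes of grammars.

These are results on what can be computed. For regular $L$, the algorithm of [1] runs in polynomial time, whereas ours spends more time to reach the least order.

**Motivation.** A switching law with unbounded memory usually generates a non-regular language. Two situations are typical.

*(1) Schedulers with queues.* A mode may be available only while some queue is non-empty, and queues may be filled, flushed or merged. Integer registers with guards describe such a scheduler.

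*(2) Hierarchical schedules.* A procedure may receive sub-schedules as arguments, run them several times with fresh choices, and pass them on recursively. This is a macro grammar.

One could replace $L$ by a regular or context-free superset, but the loss can be arbitrarily large (Example 3).

**Related work.** The method of [1] was developed further in [2]. Minimal realizations under arbitrary switching are characterized in [3], and realizations under constrained switching are studied in [4]. Approximate reduction of systems driven by a finite automaton is treated in [5].

For context-free languages, the span of the associated matrix products can be computed by the method of Müller-Olm and Seidl [6]. The Zariski closure of these products determines their span, and it is computable for regular [7] and one-counter languages [8]. Ait El Manssour, Naraghi, Shirmohammadi and Worrell proved that it is *not* computable for indexed languages [8, Theorem 5], so that route is unavailable here.

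Hilbert's basis theorem gives the existence of finite test sets for arbitrary languages [9], but no way to find them. Iterating until a test set stabilizes was used for iterated morphisms by Culik and Karhumäki [10]. Related arguments apply to tree-to-string transducers [11] and polynomial automata [12]. We use the same principle. The new step is to evaluate the parameters of a macro at arbitrary *subspaces* of matrices, which makes the stopping test sound under nested calls. Minimization on a finite sample by solving polynomial equations is a known device; see [13].

**Outline.** Sections II and III set up notation and the system class, and Section IV states the problem. Section V proves the two lemmas on which the method rests. Section VI contains the algorithms and the main theorem. Lower bounds follow in Section VII and examples in Section VIII.

## II. PRELIMINARIES: NOTATION AND TERMINOLOGY

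For a finite alphabet $\Omega$, we write $\Omega^*$ for the set of words, $\varepsilon$ for the empty word, $\Omega^+=\Omega^*\setminus\{\varepsilon\}$, and $|w|$ for the length of $w$. For $v=q_1\cdots q_l$ put $A_v=A_{q_l}\cdots A_{q_1}$, with $A_\varepsilon=I$.

A function is *Ackermannian* if it is bounded by Ackermann's function applied to a primitive recursive function of its argument. Ackermann-hardness refers to the corresponding time class and primitive recursive reductions [14].

Besides Hilbert's basis theorem and Gröbner bases, we use two known facts.

**(F1)** [15] There is a primitive recursive algorithm that decides whether a finite system of polynomial equations with real algebraic coefficients has a real solution. If it has one, the algorithm returns a real algebraic solution.

**(F2)** [14], [16] Fix an increasing primitive recursive function $\kappa$, and let $\kappa^j$ be its $j$th iterate. Suppose that the entries of $a_j\in\mathbb N^e$ are at most $\kappa^j(b)$, and that there are no $i<j$ with $a_i\le a_j$ componentwise. Then the length of $a_0,a_1,\dots$ is bounded by an Ackermannian function of $e+b$.

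## III. LINEAR SWITCHED SYSTEMS

**Definition 1 (DTLSS).** A DTLSS $\Sigma$ of order $n$ consists of $x_0\in\mathbb R^n$ and matrices $A_q\in\mathbb R^{n\times n}$, $B_q\in\mathbb R^{n\times m}$, $C_q\in\mathbb R^{p\times n}$, $q\in Q$. It evolves by (1). Order $0$ is allowed and gives the zero output.

For $\sigma=q_0\cdots q_t$, the last output is

$$
y_\Sigma(u,\sigma)=C_{q_t}A_{q_0\cdots q_{t-1}}x_0+\sum_{s=0}^{t-1}C_{q_t}A_{q_{s+1}\cdots q_{t-1}}B_{q_s}u(s). \tag{2}
$$

**Definition 2 ($L$-equivalence [1]).** Let $L\subseteq Q^*$. Two DTLSSs $\Sigma,\bar\Sigma$ with the same $Q,m,p$ are *$L$-equivalent* if $y_\Sigma(u,\sigma)=y_{\bar\Sigma}(u,\sigma)$ for all inputs $u$ and all non-empty $\sigma\in L$. The least order of a DTLSS that is $L$-equivalent to $\Sigma$ is denoted by $n_L(\Sigma)$.

**Definition 3 (Reachability and unobservability spaces).** The space $\mathscr R_L(\Sigma)$ is spanned by the states $x(t)$, $0\le t<|\sigma|$, for all $\sigma\in L$ and all inputs. The space $\mathscr O_L(\Sigma)$ is the intersection of the kernels $\ker C_qA_v$ over all $q\in Q$ and $v\in Q^*$ such that $vq$ is a suffix of a word of $L$.

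Expanding $x(t)$ as in (2) shows that these are the spaces of [1].

**Lemma 1 ([1, Lemmas 3 and 4]).** For every $L\subseteq Q^*$,

$$
n_L(\Sigma)\le\min\{\dim\mathscr R_L(\Sigma),\operatorname{codim}\mathscr O_L(\Sigma)\}.
$$

## IV. MODEL REDUCTION WITH SWITCHING RESTRICTED BY A GRAMMAR

Fix *parameters* $\xi_1,\dots,\xi_k$ and integer *registers* $c=(c_1,\dots,c_d)$, where $k,d\ge0$ are part of the grammar. Put $\Omega=Q\cup\{\xi_1,\dots,\xi_k\}$.

For languages $K,K_1,\dots,K_k\subseteq\Omega^*$, let $K[K_1,\dots,K_k]$ be the set of words obtained from a word of $K$ by replacing each occurrence of each $\xi_i$ by a word of $K_i$. Different occurrences are replaced independently.

**Definition 4 (Guarded macro grammar).** A guarded macro grammar $G$ has a finite set of nonterminals, a start nonterminal $S$, and finitely many rules $F\xrightarrow{g}\tau$. Here $F$ is a nonterminal, the *guard* $g$ is a polynomial in $\mathbb Z[c]$, and $\tau$ is a *term*. A term is one of the following:

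- $\varepsilon$ or a letter of $\Omega$;
- a concatenation $\tau\tau'$ of terms;
- a *call* $F(\pi;\tau_1,\dots,\tau_k)$, where $\pi\in\mathbb Z[c]^d$ and the $\tau_i$ are terms.

An *assignment* $K$ gives a language $K_F(c)\subseteq\Omega^*$ for each nonterminal $F$ and each $c\in\mathbb Z^d$. It extends to terms by $K_z(c)=\{z\}$ for $z\in\Omega\cup\{\varepsilon\}$, and by

$$
K_{\tau\tau'}(c)=K_\tau(c)K_{\tau'}(c),\qquad
K_{F(\pi;\tau_1,\dots,\tau_k)}(c)=K_F(\pi(c))\,[K_{\tau_1}(c),\dots,K_{\tau_k}(c)]. \tag{3}
$$

Define the assignment $\Phi(K)$ by

$$
\Phi(K)_F(c)=\bigcup\{K_\tau(c)\mid F\xrightarrow{g}\tau\text{ is a rule and }g(c)\ne0\}. \tag{4}
$$

Let $K^0$ assign the empty language everywhere, and let $K^{j+1}=\Phi(K^j)$. This sequence is increasing. The language of $G$ is

$$
L(G)=Q^*\cap\bigcup_{j\ge0}K^j_S(0).
$$

We omit the guard $1$ and unused arguments, and we list parameters on the left of a rule when convenient.

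**Example 1.** For $k=d=0$ we obtain the context-free grammars. For $d=0$ we obtain Fischer's outside-in macro grammars in their fixed-point form [17], [18]. These generate exactly the indexed languages of Aho [19], and the translations are effective [17].

Now let $k=0$, and let $c\in\mathbb N^d$ be the marking of a Petri net. The condition $c\ge a$ is equivalent to $g_a(c)\ne0$, where $g_a=\prod_i\prod_{0\le j<a_i}(c_i-j)$. A transition with label $q$, precondition $a$ and update $\pi$ becomes the rule $F\xrightarrow{g_a}qF(\pi)$. Resets and transfers are affine updates, so they are allowed. Adding $F\to\varepsilon$, and a start rule that sets the initial marking, gives the language of firing sequences.

**Problem 1 (Least-order reduction).** Given a guarded macro grammar $G$ and a DTLSS $\Sigma$, find a DTLSS of order $n_{L(G)}(\Sigma)$ that is $L(G)$-equivalent to $\Sigma$.

**Remark 1.** Problem 1 of [1] asks for an $L$-equivalent system of smaller order, with $L$ regular. The algorithm of [1] can return order $n$ although a smaller system exists (Example 2). A solution of the problem above finds a smaller system whenever there is one.

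## V. MODEL REDUCTION ALGORITHM: PRELIMINARIES

**Definition 5 (Valuations and test sets).** A *valuation of size $N$* assigns to each letter $z$ a linear subspace $V(z)\subseteq\mathbb R^{N\times N}$. For words and languages put

$$
V(z_1\cdots z_l)=\operatorname{span}\{M_l\cdots M_1\mid M_i\in V(z_i)\},\qquad V(K)=\sum_{w\in K}V(w),
$$

with $V(\varepsilon)=\mathbb RI$ and $V(\emptyset)=\{0\}$. A subset $L_0\subseteq L$ is an *$N$-test set* for $L$ if $V(L_0)=V(L)$ for every valuation of size $N$.

An $N$-test set also works for smaller sizes: pad the matrices with zeros and read off the upper left block of each product.

The first lemma shows that a test set carries all the information needed for reduction.

**Lemma 2.** Let $L_0$ be a $(2n+2)$-test set for $L\subseteq Q^*$, and let $\Sigma,\bar\Sigma$ have order at most $n$. Then

(i) $\Sigma$ and $\bar\Sigma$ are $L$-equivalent if and only if they are $L_0$-equivalent;

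(ii) $\mathscr R_L(\Sigma)=\mathscr R_{L_0}(\Sigma)$;

(iii) $\mathscr O_L(\Sigma)=\mathscr O_{L_0}(\Sigma)$.

*Proof.* In each part, $V(q)$ is the span of a family of linear maps on a space of dimension at most $2n+2$. By multilinearity, $V(\sigma)$ is spanned by the products of members of these families, chosen independently at each position. We express the object in question through $V(K)$ for an arbitrary language $K$. Taking $K=L$ and $K=L_0$ then proves the assertion. The component $y$ below is initially zero, so the empty word contributes nothing.

(i) Form the difference system

$$
\hat A_q=\begin{bmatrix}A_q&0\\0&\bar A_q\end{bmatrix},\quad
\hat B_q=\begin{bmatrix}B_q\\ \bar B_q\end{bmatrix},\quad
\hat C_q=\begin{bmatrix}C_q&-\bar C_q\end{bmatrix},\quad
\hat x_0=\begin{bmatrix}x_0\\ \bar x_0\end{bmatrix}.
$$

For an output index $i$, use the maps

$$
(x,h,y)\mapsto\big(\hat A_qx+h\hat B_qu,\ h,\ (\hat C_qx)_i\big),\qquad u\in\mathbb R^m,
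$$

where $h$ and $y$ are scalars. A product along $\sigma$, applied to $(\hat x_0,1,0)$, has last component $(y_\Sigma(u,\sigma)-y_{\bar\Sigma}(u,\sigma))_i$. So the systems are $K$-equivalent if and only if, for each $i$, the last component of $M(\hat x_0,1,0)$ vanishes for all $M\in V(K)$.

(ii) Use the maps

$$
(x,h,y)\mapsto(A_qx+hB_qu,\ h,\ y+\theta x),\qquad u\in\mathbb R^m,\ \theta\in\mathbb R,
$$

where $h$ is a scalar and $y$ is a state vector. A product along $\sigma$, applied to $(x_0,1,0)$, has last component $\sum_{t<|\sigma|}\theta_tx(t)$. Hence $\mathscr R_K(\Sigma)$ is the set of last components of $M(x_0,1,0)$, $M\in V(K)$.

(iii) For an output index $i$, use the maps

$$
(x,\zeta,y)\mapsto\big(A_q(x+\theta\zeta),\ \zeta,\ (C_q(x+\theta\zeta))_i\big),\qquad\theta\in\mathbb R,
$$

where $\zeta$ is a state vector and $y$ is a scalar. A product along $q_0\cdots q_t$, applied to $(0,\zeta,0)$, has last component $\sum_{s=0}^t\theta_s(C_{q_t}A_{q_s\cdots q_{t-1}}\zeta)_i$. So $\zeta\in\mathscr O_K(\Sigma)$ if and only if, for each $i$, the last component of $M(0,\zeta,0)$ vanishes for all $M\in V(K)$. ∎

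The second lemma provides a stopping rule for the sequence $K^j$. Fix $N$. For two assignments, write $K\sim K'$ if $V(K_F(c))=V(K'_F(c))$ for all nonterminals $F$, all $c\in\mathbb Z^d$ and all valuations $V$ of size $N$ on $\Omega$.

**Lemma 3.** If $K\sim K'$, then $\Phi(K)\sim\Phi(K')$. Consequently, if $K^J\sim K^{J+1}$, then $Q^*\cap K^J_S(0)$ is an $N$-test set for $L(G)$.

The proof uses the following claim.

**Claim 1.** Let $V$ be a valuation on $\Omega$ and let $H,H_1,\dots,H_k\subseteq\Omega^*$. Define $V'(q)=V(q)$ for $q\in Q$, and $V'(\xi_i)=V(H_i)$. Then

$$
V(H[H_1,\dots,H_k])=V'(H).
$$

*Proof.* For subspaces of matrices, write $U\cdot U'$ for the span of the products. This operation is associative and distributes over sums. Hence $V(EE')=V(E')\cdot V(E)$ for all languages $E,E'$.

For $w=z_1\cdots z_l$ we have $\{w\}[H_1,\dots,H_k]=E_1\cdots E_l$, where $E_s=\{z_s\}$ if $z_s\in Q$, and $E_s=H_i$ if $z_s=\xi_i$. This is where the independent replacement of occurrences is used. Since $V(E_s)=V'(z_s)$, we get $V(E_1\cdots E_l)=V'(w)$. Summing over $w\in H$ proves the claim. ∎

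*Proof of Lemma 3.* We show by induction on the term $\tau$ that $V(K_\tau(c))=V(K'_\tau(c))$ for all $V$ and $c$. This is clear for letters and for $\varepsilon$. For concatenations it follows from the product formula above.

Let $\tau=F(\pi;\tau_1,\dots,\tau_k)$. By induction, we can define a single valuation $V'$ by $V'(q)=V(q)$ and

$$
V'(\xi_i)=V(K_{\tau_i}(c))=V(K'_{\tau_i}(c)).
$$

It has size $N$, so the hypothesis $K\sim K'$ applies to it. By (3) and Claim 1,

$$
V(K_\tau(c))=V'(K_F(\pi(c)))=V'(K'_F(\pi(c)))=V(K'_\tau(c)).
$$

Summing over the rules in (4) gives $\Phi(K)\sim\Phi(K')$.

If $K^J\sim K^{J+1}$, it follows by induction that $K^j\sim K^J$ for all $j\ge J$. Given a valuation $V$ on $Q$, extend it by $V(\xi_i)=\{0\}$. Then $V(H)=V(Q^*\cap H)$ for every $H\subseteq\Omega^*$, and therefore

$$
V(L(G))=\sum_jV(K^j_S(0))=V(K^J_S(0))=V(Q^*\cap K^J_S(0)).\qquad∎
$$

## VI. MODEL REDUCTION ALGORITHM

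It remains to find $J$ with $K^J\sim K^{J+1}$. We first represent the assignments $K^j$ by finite data.

A *guarded word* is a pair $(g,w)\in\mathbb Z[c]\times\Omega^*$. A finite set $P$ of guarded words represents the languages $P(c)=\{w\mid(g,w)\in P,\ g(c)\ne0\}$. Start from $P^0_F=\emptyset$. Given the sets $P^j_F$, define the following finite sets.

- $P^j_z=\{(1,z)\}$ for $z\in\Omega\cup\{\varepsilon\}$.
- $P^j_{\tau\tau'}=\{(gg',ww')\mid(g,w)\in P^j_\tau,\ (g',w')\in P^j_{\tau'}\}$.
- For a call $\tau=F(\pi;\tau_1,\dots,\tau_k)$, choose $(g,w)\in P^j_F$. For each occurrence of each $\xi_i$ in $w$, choose a member of $P^j_{\tau_i}$. Substitute the chosen words into $w$, and multiply $g\circ\pi$ by the chosen guards. The set $P^j_\tau$ consists of all resulting pairs.
- $P^{j+1}_F=\{(gg',w)\mid F\xrightarrow{g}\tau\text{ is a rule},\ (g',w)\in P^j_\tau\}$.

A product of guards is nonzero at $c$ exactly when each factor is. By induction, $P^j_F(c)=K^j_F(c)$ for all $c$, and $P^j_F\subseteq P^{j+1}_F$.

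Next, take $N\times N$ matrices of independent indeterminates: $X_{z,i}$ for each $z\in\Omega$ and $1\le i\le N^2$, and $Y_F$ for each nonterminal $F$. Consider the polynomial ring over $\mathbb Q$ in their entries and in $c_1,\dots,c_d$. Let $\mathcal I_j$ be the ideal generated by the polynomials

$$
g(c)\operatorname{tr}\big(Y_FX_{z_l,i_l}\cdots X_{z_1,i_1}\big), \tag{5}
$$

for all $F$, all $(g,z_1\cdots z_l)\in P^j_F$ and all indices $i_1,\dots,i_l$.

> **Algorithm 1** (Test set)
>
> **Inputs:** $G$ and $N$. **Output:** a finite set $L_0\subseteq L(G)$.
>
> 1. For $j=0,1,\dots$, compute the generators (5) of $\mathcal I_j$ and $\mathcal I_{j+1}$, and compare the two ideals using Gröbner bases.
> 2. Stop at the first index $J$ with $\mathcal I_J=\mathcal I_{J+1}$.
> 3. Return $L_0=Q^*\cap P^J_S(0)$.

**Lemma 4 (Correctness of Algorithm 1).** Algorithm 1 returns an $N$-test set for $L(G)$. Its running time is Ackermannian in $N$ and the size of $G$.

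*Proof.* The ideals $\mathcal I_j$ increase and lie in a fixed polynomial ring with finitely many variables. By Hilbert's basis theorem the algorithm stops.

By Lemma 3, correctness follows once we show $K^J\sim K^{J+1}$. Fix $F$, $c\in\mathbb Z^d$ and a valuation $V$. Let $Y$ be any real matrix with $\operatorname{tr}(YM)=0$ for all $M\in V(K^J_F(c))$. Evaluate the indeterminates as follows:

- the registers take the value $c$;
- $X_{z,1},\dots,X_{z,N^2}$ form a spanning family of $V(z)$;
- $Y_F=Y$, and $Y_{F'}=0$ for $F'\ne F$.

Every generator of $\mathcal I_J$ vanishes at this point. Hence so does every generator of $\mathcal I_{J+1}$. For $(g,w)\in P^{J+1}_F$ with $g(c)\ne0$, this says that $\operatorname{tr}(YM)=0$ on $V(w)$. Thus every linear functional vanishing on $V(K^J_F(c))$ vanishes on the larger space $V(K^{J+1}_F(c))$, and the two spaces are equal.

We now bound $J$. Call $\deg g+|w|$ the size of $(g,w)$, with $\deg0=0$. Let $s\ge2$ bound the degrees of the polynomials in $G$ and the number of nodes in each of its terms. Suppose that $b\ge s$ bounds all sizes in the sets $P^j_F$. Then a term with $e$ nodes yields sizes at most $(sb)^e$, by induction on the term. Indeed, sizes add under concatenation, and a call yields size at most

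$$
s\deg g+|w|(sb)^{e-1}\le(sb)^e .
$$

The sizes in the sets $P^{j+1}_F$ are therefore at most $s+(sb)^s\le b+b^{2b}$. Putting $\kappa(b)=b+b^{2b}+1$, we see that the generators of $\mathcal I_j$ have degree at most $\kappa^j(s)$.

For $j<J$, choose a generator of $\mathcal I_{j+1}$ outside $\mathcal I_j$. Take its normal form modulo $\mathcal I_j$ for a fixed degree-compatible monomial order, and let $\mu_j$ be the leading monomial. Then $\deg\mu_j\le\kappa^{j+1}(s)$. Moreover, $\mu_j$ lies in the leading ideal of $\mathcal I_{j+1}$ and not in that of $\mathcal I_j$. So $\mu_i$ does not divide $\mu_j$ for $i<j$. Applying (F2) to the exponent vectors gives an Ackermannian bound on $J$. The total work is primitive recursive in $J$, $N$ and the size of $G$, so it is Ackermannian too. ∎

> **Algorithm 2** (Least-order reduction)
>
> **Inputs:** $G$ and a DTLSS $\Sigma$ of order $n$ with real algebraic entries. **Output:** a DTLSS $\bar\Sigma$.
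>
> 1. Compute $L_0$ by Algorithm 1 with $N=2n+2$.
> 2. For $r=0,1,\dots,n$, regard the entries of a DTLSS $\bar\Sigma$ of order $r$ as unknowns. For each non-empty $\sigma\in L_0$, equate the constant terms and the coefficients of $u$ in (2) for $\Sigma$ and $\bar\Sigma$.
> 3. Using (F1), find the first $r$ for which these equations have a real solution, and return such a solution.

**Theorem 1 (Main result).** Let $G$ be a guarded macro grammar and $L=L(G)$. In particular, $L$ may be any indexed language. Let $L_0$ be the output of Algorithm 1 for $N=2n+2$.

(a) On DTLSSs of order at most $n$ with arbitrary real entries, $L$-equivalence coincides with $L_0$-equivalence. For these systems, $\mathscr R_L=\mathscr R_{L_0}$ and $\mathscr O_L=\mathscr O_{L_0}$.

(b) If $\Sigma$ has order $n$ and real algebraic entries, Algorithm 2 solves Problem 1. Its output has real algebraic entries, is $L$-equivalent to $\Sigma$, and has order

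$$
n_L(\Sigma)\le\min\{\dim\mathscr R_L(\Sigma),\operatorname{codim}\mathscr O_L(\Sigma)\}.
$$

(c) Both algorithms run in Ackermannian time.

*Proof.* Part (a) follows from Lemmas 2 and 4.

By (2), the equations in Step 2 say exactly that $\bar\Sigma$ and $\Sigma$ are $L_0$-equivalent. Since $r\le n$, part (a) shows that their real solutions are exactly the $L$-equivalent systems of order $r$. For $r=n$, the system $\Sigma$ is a solution. So the first solvable order is $n_L(\Sigma)$, and (F1) returns an algebraic solution. The inequality is Lemma 1. This proves (b).

Part (c) follows from Lemma 4 and (F1). ∎

**Remark 2.** The finite set $L_0$ is regular and does not depend on the entries of $\Sigma$. By (a), the algorithm of [1] applied to $L_0\setminus\{\varepsilon\}$ returns an $L$-equivalent system for every real $\Sigma$ of order at most $n$.

**Remark 3.** For context-free grammars, the two subspaces can be found without ideals. For a fixed valuation, the spaces $V(K^j_F)$ increase with $j$, and each stage determines the next. They stabilize within $N^2$ steps per nonterminal, as in [6]. The valuations in the proof of Lemma 2 then give $\mathscr R_L$ and $\mathscr O_L$ in polynomially many arithmetic operations.

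Lemma 4 also has a consequence for word morphisms. It is known for context-free languages [20], [21]. We know of no earlier proof for indexed languages.

**Corollary 1.** From an indexed grammar for $L$, one can compute a finite $L_0\subseteq L$ such that any two morphisms $\alpha,\beta:Q^*\to\Delta^*$ agreeing on $L_0$ agree on $L$. In particular, agreement of two morphisms on an indexed language is decidable.

*Proof.* Take a $4$-test set. We may assume $\Delta=\{1,\dots,b\}$. Encode the letter $j$ by $\left[\begin{smallmatrix}b+1&j\\0&1\end{smallmatrix}\right]$, and a word by the product of its letters from right to left. The upper right entry lists the letters as digits in base $b+1$, so the encoding is injective. Let $V(q)$ be spanned by the block diagonal matrix whose blocks encode $\alpha(q)$ and $\beta(q)$. The morphisms agree on a language $K$ exactly when every matrix in $V(K)$ has equal diagonal blocks. ∎

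## VII. LIMITS OF EXACT REDUCTION

All lower bounds use one system $\Sigma_0$, with $Q=\{1,2,3\}$, $B_q=0$, $C_q=[1\ \ 0]$ and

$$
x_0=\begin{bmatrix}1\\0\end{bmatrix},\quad
A_1=\begin{bmatrix}1&0\\1&1\end{bmatrix},\quad
A_2=\begin{bmatrix}1&0\\-1&1\end{bmatrix},\quad
A_3=\begin{bmatrix}0&1\\0&0\end{bmatrix}.
$$

We consider two standard variants of macro grammars without registers. In an *inside-out* grammar [17], the arguments of a call are rewritten to words over $Q$ before the call is expanded. All copies of an argument are then the same word. In the next level of the outside-in hierarchy [22], a parameter may stand for a function from words to words.

**Theorem 2.** Deciding whether $n_L(\Sigma_0)<2$ is

(a) Ackermann-hard if $L$ is an indexed language given by an outside-in macro grammar;

(b) undecidable if $L$ is given by an inside-out macro grammar;

(c) undecidable if $L$ is given by a macro grammar with function parameters.

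By Theorem 1, the problem in (a) is Ackermann-complete.

The reductions make an illegal decrement multiply the state by zero. This device comes from [12], and it was used with indexed languages in [8]. The zero test in (c) adapts an idea of [23].

**Claim 2.** Let $H\subseteq Q^*$ satisfy $A_wx_0\in\mathbb Rx_0$ for all $w\in H$, and let $L=HQ^+$. Then $n_L(\Sigma_0)=2$ if $A_wx_0\ne0$ for some $w\in H$. Otherwise $n_L(\Sigma_0)=0$.

*Proof.* In the second case, all last outputs on $L$ vanish. In the first case, let $A_wx_0=\gamma x_0$ with $\gamma\ne0$. The zero-input last outputs on the words $wvv'$, with $v\in\{\varepsilon,1\}$ and $v'\in\{1,31\}$, form the matrix $\gamma\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$. This matrix has rank two and factors through the state space of every $L$-equivalent system. ∎

*Proof of Theorem 2.* Each class of grammars can append $Q^+$, so it suffices to construct $H$. For $v\in\{1,2\}^*$, let $\operatorname{val}(v)$ be the number of ones minus the number of twos. Then

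$$
A_vx_0=(1,\operatorname{val}(v))^{\mathsf T},\qquad A_{v3}x_0=\operatorname{val}(v)\,x_0. \tag{6}
$$

Counters below start at zero. A sequence of instructions is *executable* if it never decrements a zero counter and passes all its zero tests.

(a) Consider a finite-state machine with $k$ counters and the instructions increment, decrement and reset. It is Ackermann-hard to decide whether an executable path leads from a state $s_0$ to a state $s_f$ [24]. For an instruction from $s$ to $s'$ on counter $i$, introduce the corresponding rule:

$$
\begin{aligned}
\text{increment:}\quad&F_s(\xi_1,\dots,\xi_k)\to F_{s'}(\dots,\xi_i1,\dots),\\
\text{reset:}\quad&F_s(\xi_1,\dots,\xi_k)\to F_{s'}(\dots,\varepsilon,\dots),\\
\text{decrement:}\quad&F_s(\xi_1,\dots,\xi_k)\to\xi_i3\,F_{s'}(\dots,\xi_i2,\dots).
\end{aligned}
$$

Only the $i$th argument changes. Add $F_{s_f}\to\varepsilon$, and let $H$ be generated by $F_{s_0}(\varepsilon,\dots,\varepsilon)$.

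Each path from $s_0$ to $s_f$ produces one word $w$. Along the path, $\operatorname{val}$ of the $i$th argument is the value of counter $i$, computed in $\mathbb Z$. By (6), $A_wx_0=\gamma x_0$, where $\gamma$ is the product of the counter values just before the decrements. If the path is executable, all factors are positive. Otherwise its first illegal decrement contributes zero. Claim 2 completes the reduction.

(b) Coverability is undecidable for one-dimensional pushdown vector addition systems with resets [25]. Equivalently, it is undecidable whether a context-free language of increments, decrements and resets of one counter contains an executable word.

Take a grammar for such a language, with start symbol $X_0$ and rules of the forms $X\to YZ$, $X\to\varepsilon$ and $X\to\text{instruction}$. Replace the first two forms by $X(\xi)\to Z(Y(\xi))$ and $X(\xi)\to\xi$. Replace increment, reset and decrement rules, respectively, by

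$$
X(\xi)\to\xi1,\qquad X(\xi)\to\xi13,\qquad X(\xi)\to\xi3\xi2 .
$$

Under inside-out evaluation, $X_0(\varepsilon)$ generates one word $v$ for each instruction sequence in the language. This word is obtained from $\varepsilon$ by applying the corresponding maps in turn.

We claim that $A_vx_0=0$ if the sequence is not executable, and that otherwise $A_vx_0=\gamma(1,a)^{\mathsf T}$, where $\gamma\ne0$ and $a$ is the final counter value. Indeed, if $A_vx_0=\gamma(1,a)^{\mathsf T}$ with $a\ge0$, then the words $v1$, $v13$ and $v3v2$ send $x_0$ to

$$
\gamma(1,a+1)^{\mathsf T},\qquad\gamma(a+1)(1,0)^{\mathsf T},\qquad\gamma^2a\,(1,a-1)^{\mathsf T}.
$$

The claim follows by induction. Let $H$ be generated by $X_0(\varepsilon)13$, and apply Claim 2.

(c) State reachability is undecidable for two-counter machines with zero tests [26]. With a function parameter $\varphi$, introduce the rules

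$$
E(\xi)\to\varepsilon,\qquad T(\varphi)(\xi)\to\xi23\,\varphi(\xi2).
$$

Then $T^l(E)(v)$ rewrites to $(v23)(v2^23)\cdots(v2^l3)$. By (6), this word multiplies $x_0$ by $\prod_{j=1}^l(\operatorname{val}(v)-j)$.

Use the grammar of (a), with an additional parameter $\varphi$ whose initial value is $E$. Each increment replaces $\varphi$ by $T(\varphi)$, and the other instructions leave it unchanged. For a zero test on counter $i$, use the rule

$$
F_s(\varphi,\xi_1,\xi_2)\to\varphi(\xi_i)\,F_{s'}(\varphi,\xi_1,\xi_2).
$$

After an executable path with $l$ increments, $\varphi=T^l(E)$ and both counters lie in $\{0,\dots,l\}$. So the factor contributed by a zero test is nonzero exactly when the tested counter is zero. As in (a), a path produces a nonzero multiple of $x_0$ exactly when it is executable. Claim 2 applies. ∎

## VIII. EXAMPLES

In both examples $B_q=0$. The first shows that Theorem 1 improves the order of [1] already for a regular language.

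**Example 2.** Let $Q=\{1\}$, $L=(11)^*1$, and

$$
A_1=\begin{bmatrix}0&2\\1&0\end{bmatrix},\qquad C_1=[1\ \ 0],\qquad x_0=\begin{bmatrix}1\\0\end{bmatrix}.
$$

Then $\mathscr R_L=\mathbb R^2$ and $\mathscr O_L=\{0\}$, so the algorithm of [1] returns order $2$. The last output on $1^{2a+1}$ is $2^a$. Hence $n_L(\Sigma)=1$, attained by $\bar A_1=\sqrt2$ and $\bar C_1=\bar x_0=1$. Every solution of order one has $\bar A_1^2=2$. Thus irrational entries cannot be avoided in Theorem 1(b), even for rational data.

The second example shows the cost of enlarging an indexed constraint to a context-free one.

**Example 3.** The rules

$$
S\to F(\varepsilon,\varepsilon,2)\,3,\qquad
F(\xi_1,\xi_2,\xi_3)\to\xi_1\xi_2,\qquad
F(\xi_1,\xi_2,\xi_3)\to F(\xi_11,\ \xi_2\xi_3,\ \xi_322)
$$

generate $L=\{1^a2^{a^2}3\mid a\ge0\}$. Fix $\nu\ge1$ and put $h(a,b)=1+(a^2-b)^\nu$. Let $W$ be the span of all translates of $h$. It is finite-dimensional and contains all derivatives of $h$, so $n=\dim W\ge2\nu+1$.

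Define $\Sigma$ on the dual space $W^*$ as follows. The initial state is evaluation at the origin. The maps $A_1,A_2$ are dual to the unit translations in $a$ and $b$, and $A_3=I$. Finally, $C_qx=x(h)$. After $a$ ones and $b$ twos, the state is evaluation at $(a,b)$ and the output is $h(a,b)$.

On $L$ the last output is always $1$, so $n_L(\Sigma)=1$.

The projections of [1] give no reduction. No nonzero polynomial vanishes at all $(a,b)\in\mathbb N^2$ with $b\le a^2$, so $\mathscr R_L=W^*$. If $x\in\mathscr O_L$, the polynomial $(a,b)\mapsto x(h(\cdot+a,\cdot+b))$ vanishes at all points $(i,j^2)$ with $0\le i\le j$. It is therefore zero, and so $x=0$.

Now let $L'\supseteq L$ be context-free. By Parikh's theorem, the infinite language $L'\cap1^*2^*3$ contains the words $1^{a+\alpha t}2^{b+\beta t}3$, $t\in\mathbb N$, for some $a,b,\alpha,\beta\in\mathbb N$ with $(\alpha,\beta)\ne(0,0)$. On these words, the last output of $\Sigma$ is a polynomial in $t$ of degree at least $\nu$. For a system of order $r$, the zero-input last output satisfies a linear recurrence of order at most $r^2$, by the Cayley–Hamilton theorem for $\bar A_1^\alpha\otimes\bar A_2^\beta$. A polynomial of degree at least $\nu$ needs a recurrence of order at least $\nu+1$. Hence

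$$
n_L(\Sigma)=1,\qquad n_{L'}(\Sigma)\ge\sqrt{\nu+1}\quad\text{for every context-free }L'\supseteq L.
$$

## IX. CONCLUSIONS

Exact reduction under restricted switching extends from regular languages to those of guarded macro grammars, including all indexed languages. For real algebraic data, the least order can be attained. The Ackermannian cost is unavoidable for this class, and the problem is undecidable for inside-out grammars and for grammars with function parameters. We leave open which subclasses of copying macro grammars admit reduction algorithms of elementary complexity.

## REFERENCES

[1] M. Baştuğ, M. Petreczky, R. Wisniewski, J. Leth. Model reduction of linear switched systems by restricting discrete dynamics. arXiv:1409.1444, 2014.

[2] M. Baştuğ, M. Petreczky, R. Wisniewski, J. Leth. Reachability and observability reduction for linear switched systems with constrained switching. *Automatica* 74, 2016.

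[3] M. Petreczky, L. Bako, J. H. van Schuppen. Realization theory of discrete-time linear switched systems. *Automatica* 49, 2013.

[4] M. Petreczky. Realization theory for linear and bilinear switched systems: a formal power series approach, Part I. *ESAIM Control Optim. Calc. Var.* 17, 2011.

[5] I. V. Gosea, M. Petreczky, J. Leth, R. Wisniewski, A. C. Antoulas. Model reduction of linear hybrid systems. arXiv:2003.07954, 2020.

[6] M. Müller-Olm, H. Seidl. Precise interprocedural analysis through linear algebra. *POPL*, 2004.

[7] E. Hrushovski, J. Ouaknine, A. Pouly, J. Worrell. Polynomial invariants for affine programs. *LICS*, 2018.

[8] R. Ait El Manssour, M. Naraghi, M. Shirmohammadi, J. Worrell. Algebraic closure of matrix sets recognized by 1-VASS. arXiv:2507.09373, 2025.

[9] M. H. Albert, J. Lawrence. A proof of Ehrenfeucht's conjecture. *Theoret. Comput. Sci.* 41, 1985.

[10] K. Culik II, J. Karhumäki. The equivalence of finite valued transducers (on HDT0L languages) is decidable. *Theoret. Comput. Sci.* 47, 1986.

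[11] H. Seidl, S. Maneth, G. Kemper. Equivalence of deterministic top-down tree-to-string transducers is decidable. *J. ACM* 65, 2018.

[12] M. Benedikt, T. Duff, A. Sharad, J. Worrell. Polynomial automata: zeroness and applications. *LICS*, 2017.

[13] S. Kiefer, I. Marušić, J. Worrell. Minimisation of multiplicity tree automata. arXiv:1410.5352, 2014.

[14] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory* 8, 2016.

[15] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[16] D. Figueira, S. Figueira, S. Schmitz, Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. *LICS*, 2011.

[17] M. J. Fischer. Grammars with macro-like productions. *9th Symposium on Switching and Automata Theory*, 1968.

[18] J. Engelfriet, E. M. Schmidt. IO and OI, I. *J. Comput. System Sci.* 15, 1977.

[19] A. V. Aho. Indexed grammars: an extension of context-free grammars. *J. ACM* 15, 1968.

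[20] K. Culik II, A. Salomaa. On the decidability of homomorphism equivalence for languages. *J. Comput. System Sci.* 17, 1978.

[21] J. Albert, K. Culik II, J. Karhumäki. Test sets for context free languages and algebraic systems of equations over a free monoid. *Inform. Control* 52, 1982.

[22] W. Damm. The IO- and OI-hierarchies. *Theoret. Comput. Sci.* 20, 1982.

[23] A. Boiret, R. Piórkowski, J. Schmude. Reducing transducer equivalence to register automata problems solved by "Hilbert method". *FSTTCS*, 2018.

[24] Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. *MFCS*, 2010.

[25] S. Schmitz, G. Zetzsche. Coverability is undecidable in one-dimensional pushdown vector addition systems with resets. *Reachability Problems*, 2019.

[26] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
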